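# Learning a graph from the discrete approximations of the hyper Dirichlet process: the threshold for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the conditional independence graph of continuous variables can be learned with hyper Dirichlet laws, when the discretization is itself selected by the posterior. A prior is placed on a decomposable graph and on the mesh of a dyadic grid of the unit cube. Given both, the cell probabilities have the hyper Dirichlet law obtained by discretizing a fixed parameter measure. The data come from a positive density whose graph is decomposable, connected and not complete, with clique number $w$ and vertex connectivity $\kappa$.

The main result concerns priors which decay at most exponentially in the number of bins per axis. The posterior of the graph is consistent on the whole Hölder class of exponent $\beta\le 1$ when $\beta>\beta^*$, and it is not when $\beta<\beta^*$, where $\beta^*$ is the positive root of
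$$(w-2\beta)(w+1+\beta)=(\kappa+2)\,\beta\,(w+2\beta).$$
For a single conditional independence among three variables, $\beta^*=(\sqrt{73}-5)/8$. If $w-\kappa\ge4$, consistency fails even at analytic densities. If $w-\kappa\ge5$, the posterior probability of the true graph tends to zero on an open dense set of continuously differentiable densities with that graph. We also give a prior which is consistent at all the positive Lipschitz densities of every such graph, and whose threshold is optimal in a natural class of priors.

MSC: 62G20; 62F15; 62H22; 60G57.

Keywords: hyper Dirichlet laws; decomposable graphs; discretization; Bayes factors; posterior consistency.

## 1 Introduction

Hyper Dirichlet laws, due to Dawid and Lauritzen [5], are the standard priors for comparing decomposable graphical models of a contingency table. Their marginal likelihood is explicit, and it coincides with the BDe score of Bayesian networks [9]. Asci, Nappo and Piccioni [1] carried these laws to continuous variables, in order to bring conditional independence into Bayesian nonparametrics. For the graph $1-2-3$ they proved, under regularity conditions, that the hyper Dirichlet laws on finer and finer grids converge to a hyper Dirichlet process. They also found that this limit is an ordinary Dirichlet process when the separator is diffuse.

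Their result shows that neither end of the scale of grids is suited to learning a graph. On a very fine grid the model with conditional independence and the saturated model have nearly the same prior. On a fixed grid conditional independence is usually lost, because conditioning on a bin is not conditioning on a value. The natural Bayesian remedy is to let the posterior choose the grid together with the graph. Procedures of this kind were proposed in [7], [13] and [16], and related multiresolution scores and tests in [12], [18] and [20].

Some smoothness is needed for any procedure to work; see Shah and Peters [15] and, for pointwise consistency, [4] and [17]. Under smoothness assumptions there are valid frequentist tests based on binning [10], [14], in which the mesh is tuned to the testing problem. A posterior has no such freedom, since it chooses the mesh that predicts the data best. We know of no earlier theorem that says when this mesh also yields the correct graph.

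Here we answer this question for dyadic grids and positive Hölder densities whose graph is decomposable, connected and not complete. Only two features of the graph matter: the size $w$ of its largest clique and the size $\kappa$ of its smallest separator. We call a prior on the graph and the grid *flat* if it decays at most exponentially in the number of bins per axis. For flat priors, consistency holds above the exponent $\beta^*$ given in the abstract and fails below it. For trees $\beta^*\approx0.443$. For two cliques of size $3$, $4$ or $5$ with one common vertex, $\beta^*$ is about $0.630$, about $0.816$, and exactly $1$. The boundary case $\beta=\beta^*<1$ is left open.

The threshold reaches $1$ when $w-\kappa=4$, and from then on no smoothness is enough. The reason can be seen from orders of magnitude. For a smooth density the largest clique sets the number $m$ of bins per axis, through $m^{w+2}\asymp n/\log n$. Binning a separator creates a false dependence worth $nm^{-4}\asymp m^{w-2}\log n$ in log likelihood. The cheapest edge that can describe it costs only $m^{\kappa+2}\log n$. Thus, for a clique of six vertices with a pendant vertex attached, the posterior rejects the true graph at a generic smooth density.

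The failure on smooth densities can be removed by a prior which charges each edge more on finer grids. We determine the best threshold obtainable in this way, among priors whose logarithmic penalty is at most of the order of the one already present in the marginal likelihood. Giving each variable its own mesh, on the other hand, does not remove the failure.

Some ingredients are familiar. That the dependence created by binning is a product of two approximation errors is used in [10] and [14]; see also [21] for dyadic grids. Perturbations at a sparse sequence of scales are a known way to mislead adaptive Bayesian procedures [19]. The exact threshold needs three further steps: a scale by scale bound on the false dependence, a limit on how closely a Hölder function can imitate a coarse histogram, and a construction which is extremal for both.

The plan is as follows. Section 2 defines the prior and estimates its marginal likelihood. Consistency above the threshold is proved in Section 3, and the counterexamples below it are built in Section 4. Section 5 treats smooth densities. Section 6 considers more general priors on the grid.

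## 2 The hyper Dirichlet histogram and its marginal likelihood

Let $V$ be a finite set and $\mathcal X=[0,1]^V$, and let $\|\cdot\|$ be the $L^2$ norm for Lebesgue measure. For a function $p$ on $\mathcal X$ and $A\subset V$, the marginal $p_A$ is obtained by integrating out the coordinates outside $A$. The grid of level $l\ge1$ divides each axis into $2^l$ equal intervals, and $E_l$ denotes averaging over its cells. We write $p^l=E_lp$ and $p^\infty=p$.

Let $G$ be a decomposable graph on $V$, with a perfect sequence of cliques $C_1,\dots,C_r$ and separators $S_2,\dots,S_r$ (see [11]). Let $\omega(G)$ be the size of its largest clique. For positive $p$ put
$$\mathsf M_Gp=\prod_{i=1}^r p_{C_i}\Big/\prod_{i=2}^r p_{S_i}.$$
If $p$ is a density, $\mathsf M_Gp$ is the Markov combination of its clique marginals, and it minimizes the divergence $KL(p\,|\,\cdot)$ among the densities which are Markov for $G$. Positive multiples of such densities are fixed by $\mathsf M_G$.

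For a set function $\psi$ let $\hat\psi(A)=\sum_{B\subset A}(-1)^{|A\setminus B|}\psi(B)$. The number of cliques containing a given complete set exceeds by one the number of separators containing it. Therefore
$$\sum_i\psi(C_i)-\sum_i\psi(S_i)=\sum_{A\text{ complete in }G}\hat\psi(A).\tag{1}$$

Fix a parameter measure $\varphi$ on $\mathcal X$, of total mass $\alpha$, with a density bounded away from zero and infinity. The prior draws a decomposable graph and a level from a law $\pi(G,l)$. It then draws the cell probabilities from the hyper Dirichlet law on $G$ whose parameters are the clique marginals of $\varphi$, discretized at level $l$. The random density is constant on each cell.

By [5], the marginal density of a sample $X_1,\dots,X_n$ given $(G,l)$ is
$$M(G,l)=\frac{\prod_iM^l_{C_i}}{\prod_iM^l_{S_i}},\qquad M^l_A=2^{l|A|n}\frac{\Gamma(\alpha)}{\Gamma(\alpha+n)}\prod_z\frac{\Gamma(\varphi_z+n_z)}{\Gamma(\varphi_z)}.$$
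Here $z$ runs over the cells of $[0,1]^A$, with counts $n_z$ and parameter masses $\varphi_z$. The posterior probability of a graph is
$$\Pi_n(G)\propto\sum_l\pi(G,l)M(G,l).$$

The following assumptions are in force from now on.

**(A)** The observations are i.i.d. from a strictly positive density $f$ on $\mathcal X$, which is Hölder continuous with exponent $\beta\in(0,1]$. Its conditional independence graph $G_0$ is decomposable, connected and not complete.

**(B)** $\pi(G,l)\ge\exp(-C\,l\,2^{l\omega(G)})$ for all $G$ and $l$.

In $G_0$ two vertices are adjacent unless they are independent given all the others. By positivity, $f$ is Markov for $G$ if and only if $G\supset G_0$. We put $w=\omega(G_0)$, and let $\kappa$ be the least number of vertices whose removal disconnects $G_0$. The posterior is *consistent* at $f$ if $\Pi_n(G_0)\to1$ in probability.

Assumption (B) is the usual kind of prior mass condition for adaptive density estimation with sieves [8]. We call $\pi$ *flat* if it satisfies the stronger bound
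$$\pi(G,l)\ge\exp(-C2^l).$$
An example is a uniform graph with an independent geometric level. Throughout, $c$ and $C$ are positive constants which do not depend on $n$ or on the levels.

**Lemma 1** *We have $1\le\kappa\le w-1$. Moreover:*

**i)** *every decomposable $G\supsetneq G_0$ has a complete set of at least $\kappa+2$ vertices which is not complete in $G_0$;*

**ii)** *there are two non adjacent vertices $u,v$ whose common neighbours form a complete set $S$ of size $\kappa$ separating them, and the graph $G_1$ obtained by adding the edge $uv$ is decomposable.*

**Proof.** Two nested decomposable graphs are joined by a chain of decomposable graphs, each with one more edge than the previous one ([11], Lemma 2.21). So $G$ has an edge $uv$ whose addition to $G_0$ preserves decomposability. Let $S$ be the set of common neighbours of $u$ and $v$ in $G_0$. It is complete, because $G_0$ has no chordless four-cycle. It separates $u$ from $v$, because a shortest path avoiding $S$ would form with $uv$ a chordless cycle of length at least four. Hence $|S|\ge\kappa$, and $S\cup\{u,v\}$ proves i).

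A separating set $S$ of size $\kappa$ is a minimal separator. It is therefore the intersection of two cliques $C,C'$, and it separates $C\setminus S$ from $C'\setminus S$ (see [3]). In particular $\kappa\le w-1$. Take $u\in C\setminus S$ and $v\in C'\setminus S$. Any cycle through the new edge $uv$ visits $S$, so it is a triangle or has a chord. ■

The symbols $u,v,S,G_1$ keep the meaning given in ii). The complete sets gained in passing from $G_0$ to $G_1$ are those between $\{u,v\}$ and $S\cup\{u,v\}$. So (1) gives
$$\frac{\mathsf M_{G_1}p}{\mathsf M_{G_0}p}=\frac{p_{S\cup\{u,v\}}\,p_S}{p_{S\cup\{u\}}\,p_{S\cup\{v\}}}.\tag{2}$$

For functions $p,q$ lying between two fixed positive constants we have
$$\|\mathsf M_Gp-\mathsf M_Gq\|\le C\|p-q\|,\qquad \|\log p-\log q\|^2\asymp\|p-q\|^2\asymp KL(p\,|\,q),\tag{3}$$
where the last relation is for densities.

Let $K$ be the complete graph on $V$, and put
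$$f_G^l=\mathsf M_Gf^l,\qquad D(G,l)=KL(f\,|\,f^l_G).$$
Suppose that $G\subset G'$ and $l\le l'\le\infty$. Then $\log(f^{l'}_{G'}/f^l_G)$ is a sum of functions of level $l'$ on the cliques of $G'$. It thus has the same mean under $f$ and under $f^{l'}_{G'}$, which means that
$$D(G,l)-D(G',l')=KL(f^{l'}_{G'}\,|\,f^l_G).\tag{4}$$

We split the log marginal likelihood into a fit and a penalty:
$$L(G,l):=\log\frac{M(G,l)}{\prod_if(X_i)}=Z(G,l)-R(G,l),\qquad Z(G,l)=\sum_{i=1}^n\log\frac{f^l_G}{f}(X_i).$$
By (1),
$$R(G,l)=\sum_{A\ne\emptyset\text{ complete in }G}\hat R^l(A),\qquad R^l(A)=\sum_{i=1}^n\log f^l_A(X_i)-\log M^l_A.\tag{5}$$
The posterior weight of a pair is proportional to $e^{\Lambda(G,l)}$, where $\Lambda=L+\log\pi$.

Fix any $\theta$ with $w/(w+2\beta)<\theta<1$. We call the pair $(G,l)$ *populated* if $2^{l\omega(G)}\le n^\theta$.

**Proposition 2** *There are $C$ and $l_0$, depending on $f$ only through its upper and lower bounds, such that almost surely, for all large $n$, the following hold.*

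**i)** *Let $G\subset G'$ and $l\le l'$, with $l\le\log_2n$ and either $l'\le\log_2n$ or $l'=\infty$. If $\delta=D(G,l)-D(G',l')$, then*
$$|Z(G',l')-Z(G,l)-n\delta|\le\tfrac12n\delta+C\log n.$$

**ii)** *Let $A\ne\emptyset$ and $N=2^{l|A|}\le n^\theta$. Then $|\hat R^l(A)|\le CN\log n$, and for $l\ge l_0$*
$$\tfrac25N\log n\le\hat R^l(A)\le\tfrac65N\log n.$$

**Proof.** The difference in i) is a sum of bounded i.i.d. terms with mean $\delta$. By (3) and (4) their second moment is at most $C\delta$. Bernstein's inequality gives the bound outside an event of probability $n^{-3}$. There are $O(\log^2n)$ cases, so the Borel–Cantelli lemma applies.

For ii), let $p_z$ be the true cell probabilities. Both $p_z$ and $\varphi_z$ are of order $1/N$. We have $R^l(A)=\log(P/\bar P)$, where $P$ and $\bar P$ are the probabilities of the observed vector of counts under the multinomial and the Dirichlet-multinomial law.

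Outside an event of probability $O(n^{-3})$, every count satisfies
$$np_z/2\le n_z\le2np_z,\qquad |n_z-np_z|\le\sqrt n\log n.$$
In that case $n_z/\varphi_z\asymp n$, and from
$$\bar P=\frac{n!\,\Gamma(\alpha)}{\Gamma(\alpha+n)}\prod_z\Big\{\frac{\varphi_z}{n_z}\prod_{1\le i<n_z}\Big(1+\frac{\varphi_z}{i}\Big)\Big\}$$
we get $-\log\bar P=N\log n+O(N+\log n)$.

At most $(3\sqrt n\log n)^N$ vectors of counts satisfy the above constraints. Hence $n^{-3}(3\sqrt n\log n)^{-N}\le P\le1$ outside a further event of probability $n^{-3}$. Almost surely, therefore, uniformly in $A$ and $l$,
$$\big(\tfrac12-o(1)\big)N\log n-C\log n\le R^l(A)\le(1+o(1))N\log n+C\log n.$$
Since $N\ge2^l$, and a proper subset of $A$ has at most $2^{-l}N$ cells, ii) follows. ■

Next we discard the pairs that play no role. Put
$$J=\Big\lfloor\frac{\log_2n}{w+2\beta}\Big\rfloor,$$
and notice that $(G_0,J)$ is populated.

**Proposition 3** *Fix an integer $l_1$. Let $\mathcal N$ be the set of pairs $(G,l)$ which are not populated, or have $G\not\supset G_0$, or have $l<l_1$. For some $\eta>0$, almost surely for large $n$,*
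$$\sum_{(G,l)\in\mathcal N}e^{\Lambda(G,l)}\le e^{\Lambda(G_0,J)-n^\eta}.$$

**Proof.** Since $\mathsf M_{G_0}f=f$, (3) gives
$$D(G_0,l)\le C\|f-f^l\|^2\le C2^{-2l\beta}.\tag{6}$$
We have $Z(K,\infty)=D(K,\infty)=0$. So Proposition 2 and (B) yield
$$\Lambda(G_0,J)\ge-Cn^{w/(w+2\beta)}\log n.\tag{7}$$

If $G\not\supset G_0$, then $D(G,l)\ge D(G,\infty)>0$. If $l<l_1$, then $D(G,l)\ge D(K,l_1)>0$, because $f$ is continuous and not constant. Populated pairs of these two kinds thus have $L(G,l)\le-cn$.

For the other pairs we use a change of measure, as in [2]. Let $T=\lfloor n^{\theta'}\rfloor$, with $w/(w+2\beta)<\theta'<\theta$. If $(G,l)$ is not populated, choose a clique with $N>n^\theta$ cells. Let $O_{G,l}$ be the event that the sample occupies more than $T$ of them.

Under $f$, the complement of $O_{G,l}$ has probability at most $\binom nT(CT/N)^{n-T}$. The sum of these bounds over all the pairs which are not populated is $O(e^{-n})$.

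Under the density $M(G,l)$, the cells of the clique are drawn from a Pólya urn. The $i$-th draw falls in a new cell with conditional probability at most $\alpha/(\alpha+i-1)$. Hence $O_{G,l}$ has probability at most $(C\log n)^T/T!\le e^{-2T}$. Summing over the same pairs,
$$E_f\sum e^{\Lambda(G,l)}1_{O_{G,l}}\le e^{-2T}.$$
By Markov's inequality and the Borel–Cantelli lemma, their total weight is eventually at most $e^{-T}$. Comparison with (7) ends the proof. ■

In particular the posterior eventually keeps every true edge. The only question is whether it adds false ones.

## 3 Consistency above the threshold

For $k\ge1$ let $\beta(w,k)$ be the positive solution of
$$\frac{k\beta}{w+1+\beta}=\frac{w-2\beta}{w+2\beta},\tag{8}$$
and put $\beta^*=\beta(w,\kappa+2)$. The left side of (8) increases with $\beta$ and the right side decreases, so the solution is unique. Setting $\beta=1$ shows that $\beta^*<1$ if and only if $w-\kappa\le3$.

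Both sides of (8) will appear as exponents of $n$. The right side measures the largest gain that a false edge can obtain. The left side measures the smallest price of a new clique of size $k$.

We first bound the dependence created by the grid, namely
$$B_l=D(G_0,l)-D(K,l)=KL(f^l\,|\,f^l_{G_0}).$$

**Lemma 4** *For every $l$,*
$$\sqrt{B_l}\le C\|\log f^l-E_l\log f\|\le C\sum_{j\ge l}2^{-j\beta}\|f^{j+1}-f^j\|.$$

**Proof.** The function $\log f$ is a sum of functions of the cliques of $G_0$, and so is $E_l\log f$. Hence the density $g$ proportional to $\exp(E_l\log f)$ is Markov for $G_0$, and $B_l\le KL(f^l\,|\,g)$. The logarithm of the normalizing constant of $g$ is $O(\|\log f^l-E_l\log f\|)$. The first inequality now follows from (3).

Expand $\log f^{j+1}$ around $f^j$. The linear term is annihilated by $E_j$, so
$$|\log f^j-E_j\log f^{j+1}|\le CE_j(f^{j+1}-f^j)^2\le C2^{-j\beta}E_j|f^{j+1}-f^j|.$$
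The second inequality follows by taking norms in
$$\log f^l-E_l\log f=\sum_{j\ge l}E_l\big(\log f^j-E_j\log f^{j+1}\big).\qquad■$$

The next lemma says that a coarse grid can always be improved by a refinement of controlled size.

**Lemma 5** *There are $c>0$ and $j_0\ge1$ such that, for all large $l$ and all $j\ge(l+j_0)/\beta$,*
$$\|f^j-f^l\|^2\ge c\,2^{-l-j}.$$

**Proof.** Since $f$ is continuous and not constant, there are $\delta>0$ and a set of positive measure of lines, parallel to one axis, along which $f$ has oscillation at least $4\delta$. Fix one of these lines. For large $l$, the absolute jumps of $f^l$ along it add up to at least $2\delta$. They occur at fewer than $2^l$ points.

Each jump of $f^j$ is at most $C2^{-j\beta}$. If $j_0$ is large, the absolute jumps of $f^j-f^l$ at those same points therefore add up to at least $\delta$. The intervals of level $j$ adjacent to these points are distinct, and there are fewer than $2^{l+1}$ of them. By the Cauchy–Schwarz inequality, the integral of $(f^j-f^l)^2$ along the line is at least $\delta^22^{-j-l-1}$. It remains to integrate over the lines. ■

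**Theorem 6** *Assume (A), and let $\pi$ be flat. If $\beta>\beta^*$, then for some $\eta>0$, almost surely for large $n$,*
$$\Pi_n(G_0)\ge1-e^{-n^\eta}.$$

**Proof.** Put $k=\kappa+2$ and $\tau=(w-2\beta)/(w+2\beta)$. Then $k\le w+1$ and
$$0\le\tau<\frac{k\beta}{w+1+\beta}.\tag{9}$$
We also have
$$\tau\le\frac{w}{w+1+\beta}.\tag{10}$$
For $\beta\le1/3$ this follows from (9), because $k\beta\le w$. For $\beta\ge1/3$ it follows from $4\beta/(w+2\beta)\ge(1+\beta)/(w+1+\beta)$.

By Proposition 3 we need only consider the $O(\log n)$ populated pairs $(G,l)$ with $G\supsetneq G_0$ and $l\ge l_1$, where $l_1\ge l_0$ is a large constant. We show that, for each of them, some $\Lambda(G_0,j)$ exceeds $\Lambda(G,l)$ by a fixed positive power of $n$.

By Lemma 1 i), (5), Proposition 2 ii) and flatness,
$$R(G,l)-R(G_0,l)+\log\frac{\pi(G_0,l)}{\pi(G,l)}\ge2^{lk}.\tag{11}$$
This is the only place where flatness is used.

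Let $U=n\sup_{j\ge l}B_j$. Since $D(G_0,l)-D(G,l)\le B_l$, Proposition 2 i) and (11) give
$$\Lambda(G,l)-\Lambda(G_0,l)\le\tfrac32U+C\log n-2^{lk}.\tag{12}$$

Instead of adding edges, one can refine the grid. For $l<j\le J$, (4) gives
$$D(G_0,l)-D(G_0,j)\ge KL(f^j\,|\,f^l)-B_j.$$
By (3), Proposition 2 and (B), there are constants $c_1,C_1$ such that
$$\Lambda(G_0,j)-\Lambda(G_0,l)\ge W_j-\tfrac12U,\qquad W_j=c_1n\|f^j-f^l\|^2-C_12^{jw}\log n.$$
Let $W$ be the largest of $0$ and the numbers $W_j$, $l<j\le J$. Together with (12) we obtain
$$\sup_j\Lambda(G_0,j)-\Lambda(G,l)\ge W+2^{lk}-2U-C\log n.\tag{13}$$

We now bound $U$ in terms of $W$. For $l\le j<J$, by orthogonality of martingale increments,
$$n\|f^{j+1}-f^j\|^2\le n\|f^{j+1}-f^l\|^2\le C(W+2^{jw}\log n).$$
For $j\ge J$ we use $\|f^{j+1}-f^j\|\le C2^{-j\beta}$. Since $w\ge2\beta$, Lemma 4 yields
$$\sqrt U\le C\Big(2^{-l\beta}\sqrt W+J\,2^{J(w/2-\beta)}\sqrt{\log n}+\sqrt n\,2^{-2J\beta}\Big).$$
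Hence $U\le C2^{-2l\beta}W+Cn^\tau\log^3n$. If $l_1$ is large enough, the right side of (13) is at least
$$\tfrac12W+2^{lk}-Cn^\tau\log^3n.\tag{14}$$

By (9) we can choose $\mu$ with $\tau/k<\mu<\beta/(w+1+\beta)$. If $2^l\ge n^\mu$, then (14) is eventually at least $n^{k\mu}/2$.

If $2^l<n^\mu$, put $l'=\lceil\mu\log_2n\rceil$ and $j=\lceil(l'+j_0)/\beta\rceil$. Then $l\le l'<j\le J$ for large $n$, because $\mu/\beta<1/(w+2\beta)$. Lemma 5 and the inequality $\|f^j-f^l\|\ge\|f^j-f^{l'}\|$ give
$$W\ge c\,n^{1-\mu-\mu/\beta}-Cn^{\mu w/\beta}\log n.$$
By the choice of $\mu$,
$$1-\mu-\frac\mu\beta>\frac{w}{w+1+\beta}>\frac{\mu w}{\beta}.$$
In view of (10), the expression (14) again exceeds a positive power of $n$. ■

## 4 Inconsistency below the threshold

The previous proof suggests what a counterexample should look like. At certain sample sizes it must be mistaken for a histogram as coarse as Lemma 5 allows. It must also contain an oscillation in a separating variable which is too fine to be estimated. We obtain the first property by joining the steps of a staircase with ramps of mean zero, which no grid coarser than the ramps can see.

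**Theorem 7** *Let $G_0$ be decomposable, connected and not complete, and let $0<\beta<\min(\beta^*,1)$. There are a density $f$ satisfying (A) with graph $G_0$, and integers $n_i\to\infty$, such that for every flat prior*
$$\Pi_{n_i}(G_0)\to0\quad\text{almost surely.}$$

**Proof.** Put $k=\kappa+2$ and fix $\gamma$ with $\beta<\gamma<\min(\beta(w,k),1)$. Given $n$, let $m=2^l$, $m'$ and $m''$ be the largest powers of two not exceeding
$$n^{\gamma/(w+1+\gamma)},\qquad n^{1/(w+1+\gamma)},\qquad n^{1/(w+2\gamma)},$$
respectively, and let $\varepsilon=n^{-\gamma/(w+2\gamma)}$. Thus
$$m\asymp(m')^\gamma,\quad\varepsilon\asymp(m'')^{-\gamma},\quad\frac n{mm'}\asymp(m')^w,\quad n\varepsilon^2\asymp(m'')^w.\tag{15}$$
We write $\ll$ when the ratio of the two sides is bounded by a negative power of $n$. Since $\gamma<1$ and $w\ge2$, we have $m\ll m'\ll m''$ and
$$\frac1{mm'}\ll\varepsilon^2,\quad\frac1{m^3m'}\ll\varepsilon^4,\quad\varepsilon^2\ll\frac1m,\quad m^{w+2}\ll n.\tag{16}$$
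The condition $\gamma<\beta(w,k)$ says precisely that
$$m^k\ll n\varepsilon^4.\tag{17}$$
As $\omega(G_1)\le w+1$, we may take $\theta$ so close to $1$ that $(G_1,l)$ is populated.

*Construction of the density.* Let $\zeta(s)=(1-s)(1-3s)$ on $[0,1)$, and $\zeta=0$ elsewhere. Then $\zeta(0)=1$, $\zeta(1-)=0$ and $\int\zeta=0$. For a function $h$ on $[0,1]$ with Lipschitz constant at most $\lambda$, let $\Delta_q$ be the jump of $E_lh$ at $q/m$, and put
$$r_h(s)=-\sum_{q=1}^{m-1}\Delta_q\,\zeta\big(m'(s-q/m)\big),\qquad\mathcal S_nh=E_lh+r_h.$$
The function $\mathcal S_nh$ is continuous and piecewise polynomial. Moreover
$$\|r_h\|_\infty\le\frac\lambda m,\qquad\|r_h\|^2\le\frac{\lambda^2}{mm'},\qquad E_jr_h=0\ \text{ for }2^j\le m'.\tag{18}$$

The difference $\mathcal S_nh-h$ is bounded by $2\lambda/m$ and has Lipschitz constant at most $C\lambda m'/m$. Its $\beta$-Hölder norm, in which we include the supremum norm, is therefore at most $C\lambda(m')^\beta/m$. This tends to zero as $n\to\infty$. So does the $\beta$-Hölder norm of $\varepsilon\chi$, where $\chi(s)=\sin(2\pi m''s)$.

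Start from $a_0(s)=2+s$, $b_0=0$ and $n_0=1$. With all scales evaluated at $n=n_i$, define
$$a_i=\mathcal S_na_{i-1},\qquad b_i=\mathcal S_nb_{i-1}+\varepsilon\chi.$$
We choose $n_i>n_{i-1}$ so large that, with $\lambda=\log\log n_i$:

**a)** the $\beta$-Hölder norms of $a_i-a_{i-1}$ and $b_i-b_{i-1}$ are at most $2^{-i-3}/n_{i-1}$;

**b)** $a_{i-1}$ and $b_{i-1}$ have Lipschitz constants at most $\lambda$;

**c)** $\|(E_l-E_{l-1})a_{i-1}\|\ge1/(\lambda m)$.

Condition c) can be met because $a_{i-1}$ is continuous, piecewise polynomial and not constant, so that its derivative is bounded away from zero on some interval.

By a), the sequences converge to $\beta$-Hölder functions $a$ and $b$, which are uniformly within $1/n_i$ of $a_i$ and $b_i$. All these functions stay within $1/8$ of $a_0$ and $b_0$, respectively. In particular $a$ and $a+b$ are not constant. Fix $y\in S$ and let
$$f(x)=c_*\exp\Big\{\sum_{st\text{ edge of }G_0}a(x_s)a(x_t)+b(x_y)\big(a(x_u)+a(x_v)\big)\Big\},\tag{19}$$
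where $c_*$ is the normalizing constant. Since $yu$ and $yv$ are edges, and the interaction along every edge is a product of two non constant functions, the graph of $f$ is $G_0$. So (A) holds.

*The averages of the density.* From now on $n=n_i$ and $i\to\infty$. Put $\bar a=E_la_{i-1}$ and $\bar b=E_lb_{i-1}$. Let $F$ be the right side of (19), with the same $c_*$, when $a,b$ are replaced by $\bar a,\bar b$. It is a step function of level $l$, and $\mathsf M_{G_0}F=F$. Put also
$$\sigma=\bar a(x_u)+\bar a(x_v),\qquad\rho=\sum_{t\in V}|r_{a_{i-1}}(x_t)|+|r_{b_{i-1}}(x_y)|.$$
Taylor's formula gives
$$f=F\Big\{1+\xi+\varepsilon\sigma\chi(x_y)+\tfrac12\varepsilon^2\sigma^2\chi(x_y)^2\Big\}+O\big(\rho^2+\varepsilon\rho+\varepsilon^3+n^{-1}\big).$$
Here $\xi$ is a linear combination of the ramps appearing in $\rho$, whose coefficients are bounded step functions of level $l$. By (16) and (18), the remainder has $L^2$ norm $o(\varepsilon^2)$.

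Let $j\ge l$. The operator $E_j$ annihilates $F\xi$ when $2^j\le m'$. When $2^j\le m''$ we have $E_j\chi=0$ and $E_j\chi^2=1/2$. Hence, uniformly in $j\ge l$,
$$\big\|f^j-F(1+\tfrac14\varepsilon^2\sigma^2)\big\|\le o(\varepsilon^2)+\frac{C\lambda}{\sqrt{mm'}}1_{\{2^j>m'\}}+C\varepsilon1_{\{2^j>m''\}}.\tag{20}$$
By (15) it follows that
$$n\|f^j-f^l\|^2\le o(n\varepsilon^4)+C\lambda^22^{jw}.\tag{21}$$

*The true graph gains little from any other level.* We claim that, uniformly over the populated pairs $(G_0,j)$,
$$L(G_0,j)\le L(G_0,l)+o(n\varepsilon^4).\tag{22}$$

First let $j>l$. By (3), (4), Proposition 2 i) and (21),
$$Z(G_0,j)-Z(G_0,l)\le o(n\varepsilon^4)+C\lambda^22^{jw}.$$
Let $\nu$ be the number of cliques of $G_0$ of size $w$. By Proposition 2 ii), and since $2^{jw}\ge4\cdot2^{lw}$,
$$R(G_0,j)-R(G_0,l)\ge\nu\Big(\tfrac25\,2^{jw}-\big(\tfrac65+o(1)\big)2^{lw}\Big)\log n\ge c\,2^{jw}\log n.$$
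As $\lambda^2=o(\log n)$, (22) follows.

Now let $j<l$. Apply to $\log F-\log f^j_{G_0}$ the projection $I-E_{l-1}$ in the variable $x_u$ alone. It annihilates the second term, so by c)
$$\|\log F-\log f^j_{G_0}\|\ge\|\bar a-E_{l-1}\bar a\|\;\Big\|\bar b(x_y)+\sum_{t\text{ adjacent to }u}\bar a(x_t)\Big\|\ge\frac1{\lambda m}.$$
On the other hand, (3) and (20) give $\|f^l_{G_0}-F\|\le C\varepsilon^2\ll1/m$. By (3) and (4), $D(G_0,j)-D(G_0,l)\ge c(\lambda m)^{-2}$. Thus
$$L(G_0,l)-L(G_0,j)\ge cn(\lambda m)^{-2}-Cm^w\log n,$$
which is positive by (16). This proves (22).

*The false edge gains more.* Let $P$ be the orthogonal projection which centres a function, with respect to Lebesgue measure, first in $x_u$ and then in $x_v$. It annihilates every function which is free of one of these two variables. In particular it annihilates $\log F_{S\cup\{u,v\}}$, because $S$ separates $u$ from $v$. By (2) and (20), with errors in $L^2$,
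$$P\log\frac{f^l_{G_1}}{f^l_{G_0}}=P\log f^l_{S\cup\{u,v\}}=\tfrac12\varepsilon^2P\big[\bar a(x_u)\bar a(x_v)\big]+o(\varepsilon^2).$$
The norm of $P[\bar a(x_u)\bar a(x_v)]$ tends to the variance of $a$, which is positive. So $D(G_0,l)-D(G_1,l)\ge c\varepsilon^4$.

By Proposition 2 ii) and flatness,
$$R(G_1,l)-R(G_0,l)-\log\pi(G_1,l)\le Cm^k\log n.\tag{23}$$
This is the only use of flatness. From Proposition 2 i) and (17) we conclude that
$$\Lambda(G_1,l)\ge L(G_0,l)+cn\varepsilon^4.$$
By (22) and Proposition 3,
$$\sum_je^{\Lambda(G_0,j)}\le2\exp\{L(G_0,l)+o(n\varepsilon^4)\}.$$
Hence $\Pi_{n_i}(G_0)/\Pi_{n_i}(G_1)\to0$. ■

## 5 Smooth densities and large cliques

The density of Theorem 7 is rough, and it misleads the posterior along a subsequence. When $w-\kappa\ge4$ the posterior fails at smooth densities, and along the whole sequence. For $f\in C^1(\mathcal X)$ put
$$Q(f)=\int\big\langle\nabla_Sf_{u|S},\nabla_Sf_{v|S}\big\rangle^2dx,$$
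where $f_{u|S}$ and $f_{v|S}$ are conditional densities and $\nabla_S$ is the gradient in $x_S$.

**Lemma 8** *If $f\in C^1(\mathcal X)$ satisfies (A), then for all large $l$*
$$D(G_0,l)-D(G_1,l)\ge c\,Q(f)\,2^{-4l},$$
*where $c>0$ depends on $f$ only through its upper and lower bounds.*

**Proof.** By (2), (3) and (4), the left side is comparable to $\|f^l_{uv|S}-f^l_{u|S}f^l_{v|S}\|^2$, where the conditional densities are those of $f^l$.

Consider a cell $I_u\times I_S\times I_v$. Let $p(x_S)$ be the average of $f_{u|S}$ over $x_u\in I_u$, and $q(x_S)$ that of $f_{v|S}$ over $x_v\in I_v$. Let $Y$ have the law $f_S$ conditioned on $I_S$. Since $u$ and $v$ are independent given $S$, the difference inside the norm equals $\mathrm{Cov}(p(Y),q(Y))$ on this cell.

The covariance matrix of $Y$ is $4^{-l}(\mathrm{Id}/12+o(1))$. By uniform continuity of the gradients,
$$\mathrm{Cov}(p(Y),q(Y))=\tfrac1{12}4^{-l}\big(\langle\nabla_Sf_{u|S},\nabla_Sf_{v|S}\rangle+o(1)\big),$$
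uniformly on $\mathcal X$. It remains to square and integrate. ■

**Theorem 9** *Let $G_0$ be decomposable, connected and not complete, and let $\pi$ be flat.*

**i)** *If $w-\kappa\ge5$, then $\Pi_n(G_0)\to0$ almost surely for every positive $C^1$ density $f$ with graph $G_0$ and $Q(f)>0$. These densities form an open dense subset, in the $C^1$ topology, of the positive $C^1$ densities with graph $G_0$.*

**ii)** *If $w-\kappa\ge4$, there is a positive real analytic density with graph $G_0$ for which $\Pi_n(G_0)\to0$ almost surely.*

**Proof.** Take $\beta=1$ and $k=\kappa+2$. Let $\lambda$ be the Lipschitz constant of $f$, and put
$$m_n=(\lambda^2n/\log n)^{1/(w+2)}.$$
In this proof the constants $c,C,C_2$ depend on $f$ only through its upper and lower bounds.

The first inequality in (6) gives $D(G_0,j)\le C\lambda^24^{-j}$. At the level $j$ with $m_n\le2^j<2m_n$ we thus have $\Lambda(G_0,j)\ge-Cm_n^w\log n$. Every populated pair $(G_0,l)$ with $l\ge l_0$ satisfies
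$$\Lambda(G_0,l)\le C\log n-\tfrac25\,2^{lw}\log n.$$
Let $l_1\ge l_0$ be so large that Lemma 8 applies for $l\ge l_1$. By these bounds and Proposition 3, all but a vanishing fraction of the weight of $G_0$ lies on the levels with $l\ge l_1$ and $2^l\le C_2m_n$.

At these levels $(G_1,l)$ is populated, because $k\le w$. Lemma 8, Proposition 2 and flatness give
$$\begin{aligned}\Lambda(G_1,l)-\Lambda(G_0,l)&\ge c\,nQ(f)2^{-4l}-C2^{lk}\log n\\&\ge2^{lk}\log n\,\Big(c\,\frac{Q(f)}{\lambda^2}\,m_n^{\,w-\kappa-4}-C\Big).\end{aligned}\tag{24}$$
So $\Pi_n(G_0)/\Pi_n(G_1)\to0$ whenever the last bracket is eventually larger than $1$. This proves the first assertion of i).

Next fix $y\in S$, and let $g$ be the density proportional to
$$\prod_{t\in\{u,v\}}\Big(1+\tfrac12\cos2\pi x_y\cos2\pi x_t\Big)\ \exp\Big\{\delta\sum_{st\text{ edge of }G_0}\sin2\pi x_s\sin2\pi x_t\Big\}.$$
For $\delta=0$ the two factors are the conditional densities of $u$ and $v$ given $S$, and $Q(g)>0$. For small $\delta>0$ we still have $Q(g)>0$, and the graph of $g$ is $G_0$.

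The function $g$ is periodic. For a positive integer $\nu$, the density $f(x)=g(\nu x)$ has the same graph and the same bounds as $g$. Its Lipschitz constant is at most $C\nu$, whereas $Q(f)=\nu^4Q(g)$. For large $\nu$ the bracket in (24) exceeds $1$ also when $w-\kappa=4$. This proves ii).

The condition $Q(f)>0$ is clearly open. To see that it is dense, take any positive $C^1$ density $f$ with graph $G_0$, and let $f^{(s)}$ be the density proportional to $f^{1-s}g^s$. It tends to $f$ in $C^1$ as $s\to0$, and it has graph $G_0$ for small $s$. Fix a point where $\langle\nabla_Sg_{u|S},\nabla_Sg_{v|S}\rangle\ne0$. At this point the same inner product for $f^{(s)}$ is a real analytic function of $s$, which does not vanish at $s=1$. Its zeros are isolated, so $Q(f^{(s)})>0$ for all small $s>0$. ■

Theorems 6 and 9 together give a purely graphical criterion.

**Corollary 10** *Let $G_0$ be decomposable, connected and not complete, and let $\pi$ be flat. The following are equivalent:*

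**i)** *the posterior is consistent at every positive Lipschitz density with graph $G_0$;*

**ii)** *the posterior is consistent at every positive real analytic density with graph $G_0$;*

**iii)** *$w-\kappa\le3$.*

**Remark 11** *The proofs of Theorems 7 and 9 show that $\Pi_n(G_0)/\Pi_n(G_1)$ tends to zero, along a subsequence in the first case. The conclusions therefore persist when further models are added to the prior, for instance all the other Bayesian networks with their BDe scores.*

## 6 More general priors on the grid

A flat prior lets the largest clique choose the grid, while a false edge pays only for the small clique that it creates. This suggests charging every edge at the rate of the largest clique. Let $e(G)$ be the number of edges of $G$, and put
$$\pi^\circ(G,l)\propto\exp\big\{-(1+e(G))\,2^{l\omega(G)}\big\}.$$
This prior satisfies (B), and it does not depend on $n$, $\beta$ or $G_0$. No prior satisfying (B) has a better threshold.

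**Theorem 12** *Let $G_0$ be decomposable, connected and not complete, and put $\beta^\circ=\beta\big(w,\max(w,\kappa+2)\big)$. Then $\beta^\circ<1$, and the following hold.*

**i)** *Under $\pi^\circ$, $\Pi_n(G_0)\to1$ almost surely for every $f$ satisfying (A) with $\beta>\beta^\circ$. In particular this holds for every positive Lipschitz density with graph $G_0$.*

**ii)** *If $0<\beta<\beta^\circ$, there are $f$ satisfying (A) with graph $G_0$, and integers $n_i\to\infty$, such that $\Pi_{n_i}(G_0)\to0$ almost surely under every prior satisfying (B).*

**Proof.** Put $k=\max(w,\kappa+2)$, so that $w\le k\le w+1$. At $\beta=1$ the left side of (8) exceeds the right side, hence $\beta^\circ<1$.

If $G\supsetneq G_0$, then $e(G)>e(G_0)$ and $\omega(G)\ge w$. So
$$\log\pi^\circ(G_0,l)-\log\pi^\circ(G,l)\ge2^{lw}.$$
For populated pairs with $l\ge l_0$ we also have $R(G,l)-R(G_0,l)\ge2^{l(\kappa+2)}$. Thus (11) holds with the present $k$. The rest of the proof of Theorem 6 uses only (B), the bound $k\le w+1$ and $\beta>\beta(w,k)$. This gives i).

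Since $\omega(G_1)=k$, assumption (B) implies (23) with the present $k$. The rest of the proof of Theorem 7 uses only (B) and $\beta<\min(\beta(w,k),1)$. This gives ii). ■

For trees $\beta^\circ=\beta^*$. In particular, for the three variable model of [1], no prior satisfying (B) improves on the threshold $(\sqrt{73}-5)/8$.

Finally, one may suspect that Theorem 9 is due to the use of the same mesh on all the axes. So let each variable have its own level. We replace $l$ by a vector $\mathbf l=(l_t,\ t\in V)$ of positive integers, and (B) by the condition $\pi(G,\mathbf l)\ge\exp(-C\sum_tl_t)$.

**Proposition 13** *For such a prior, let $f\in C^1(\mathcal X)$ satisfy (A).*

**i)** *If $w-\kappa\le3$, then $\Pi_n(G_0)\to1$ almost surely.*

**ii)** *If $G_0$ consists of two cliques of size $w\ge6$ with one common vertex, and $Q(f)>0$, then $\Pi_n(G_0)\to0$ almost surely.*

**Proof.** A set $A$ now has $N_A=\prod_{t\in A}2^{l_t}$ cells, and a pair is populated if $N_A\le n^\theta$ for all its cliques. Propositions 2 and 3 hold with the same proofs, the conditions involving $l_0$ and $l_1$ being imposed on $\min_tl_t$. Indeed the union bounds in Proposition 2 run over a power of $\log n$ cases. In Proposition 3, a given clique has at most $s^{|V|}$ grids with $2^s$ cells. On populated pairs, $\log\pi=O(\log n)$.

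Let $m_n=(n/\log n)^{1/(w+2)}$. A grid with about $m_n$ bins on every axis gives $\Lambda(G_0,\mathbf l)\ge-Cm_n^w\log n$.

The squared distance from $f$ to the functions which are step functions of level $l$ in $x_t$ is $4^{-l}(\|\partial_tf\|^2/12+o(1))$; this is the usual expansion for histograms [6]. Since $G_0$ is connected, no $\partial_tf$ vanishes identically. Hence $D(G,\mathbf l)\ge c\max_t4^{-l_t}$.

By Propositions 2 and 3, the posterior therefore concentrates on the pairs with $G\supset G_0$ and
$$2^{l_t}\ge c\,m_n\ \text{ for all }t,\qquad N_A\le Cm_n^w\ \text{ for all cliques }A\text{ of }G.\tag{25}$$

On these grids $|\log f^{\mathbf l}-E_{\mathbf l}\log f|\le Cm_n^{-2}$. As in the first part of Lemma 4, $D(G_0,\mathbf l)-D(G,\mathbf l)\le Cm_n^{-4}$. So passing from $G_0$ to a strictly larger graph increases $Z$ by at most $Cm_n^{w-2}\log n$. By Lemma 1 i) it increases $R$ by at least $c\,m_n^{\kappa+2}\log n$. This proves i).

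In case ii) every vertex lies in a clique of size $w$, so (25) forces $2^{l_t}\asymp m_n$ for all $t$. Since $S$ is a single vertex, the proof of Lemma 8 gives $D(G_0,\mathbf l)-D(G_1,\mathbf l)\ge c\,m_n^{-4}$. Therefore
$$\Lambda(G_1,\mathbf l)-\Lambda(G_0,\mathbf l)\ge\big(c\,m_n^{w-2}-Cm_n^3\big)\log n\to\infty,$$
uniformly over these grids. ■
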